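# Convergence of the Gauss Pseudospectral Method for Optimal Control of Stiff Semilinear Evolution Equations

Claude

*Autonomous unpublished manuscript*

The Gauss pseudospectral method is analyzed for control problems in Hilbert space with dynamics $\dot x=Gx+f(t,x,u)$, convex control constraints, and a free terminal state. Here $G$ is any time-independent generator of a contraction semigroup and $f$ is smooth; neither has to be small. A continuous extremal is assumed to satisfy the second-order coercivity condition, together with a convexity or compactness condition that is automatic for finitely many controls. A single global polynomial then yields local minimizers that converge to the extremal in the discrete sup-norm. If the state and costate are continuously differentiable, the error is at most a best polynomial approximation error times a constant independent of $G$. The proof rests on a Gronwall inequality for Gauss collocation that is uniform over all such $G$ and all large degrees. Examples show that this inequality fails when $G$ depends on time, and that coercivity alone is insufficient in infinite dimensions.

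## I. Introduction

The Gauss pseudospectral method represents the state by one polynomial of degree $N$ and enforces the dynamics at the Legendre-Gauss points. Hou, Hager, and Rao$^{1}$ gave the error bound $O(N^{5/2-k})$ for unconstrained problems with a $C^{k+1}$ state and costate and a strongly convex Hamiltonian. The theory was developed in Refs. 2–4. In particular, Ref. 3 allows control constraints and obtains $O(N^{1/2-k})$ for $H^{k+1}$ solutions.

These theorems require the Jacobian of the dynamics to be small: its norm is at most $1/4$ in Ref. 1 and less than $1/2$ in Ref. 3. Reference 1 identifies this as a gap. It proposes subdividing the time interval until the mesh width times the norm of the Jacobian is small, and Ref. 5 analyzes a scheme of this kind. For a stiff system the number of subintervals then grows with the stiffness. For a partial differential equation the Jacobian is unbounded and no mesh qualifies, although orthogonal collocation in time is used for such problems.$^{6}$

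The theory of stiff integrators does not close the gap. Stiffness-independent estimates for Runge-Kutta methods on semilinear equations$^{7-9}$ keep the number of stages fixed and take the step small. Estimates for growing degree are available for linear problems. Egert and Rozendaal$^{10}$ treat subdiagonal Padé approximations of semigroups, and Schmutz and Wihler$^{11}$ prove degree-independent sup-norm stability of discontinuous Galerkin time stepping for parabolic equations.

This paper shows that for semilinear systems no subdivision is needed. The Jacobian may be the sum of an arbitrary bounded part and a constant dissipative part that may be unbounded. This class contains semilinear wave and bilinear Schrödinger equations. The rate is $O(N^{-k})$ for $C^{k+1}$ or $H^{k+1}$ solutions, and convergence holds even if the solution is merely continuous in time.

Reference 3 also asks whether strong convexity of the Hamiltonian can be replaced by coercivity along the linearized dynamics. For Gauss collocation, we show that it can under a compactness condition that always holds in finite dimensions, and that in general Hilbert spaces it cannot.

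## II. Convergence Analysis

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces with norms $|\cdot|$, and let $\mathcal U\subset\mathcal Y$ be closed and convex. Let $G$, with domain $\mathcal D(G)$, generate a strongly continuous semigroup of contractions on $\mathcal X$. In $\mathbb R^n$ this means $\langle Gx,x\rangle\le0$. We consider the problem

$$
\left.\begin{array}{ll}\text{minimize}&C(x(1))\\ \text{subject to}&\dot x(t)=Gx(t)+f(t,x(t),u(t)),\quad u(t)\in\mathcal U,\quad t\in[-1,1],\\&x(-1)=x_0.\end{array}\right\}\tag{1}
$$

Differential equations are understood in the mild (variation of constants) sense. An integral cost can be included through an additional scalar state. The problem of Ref. 1 is a finite-dimensional case with $G=0$.

Let $t_1<\dots<t_N$ be the zeros of the Legendre polynomial $P_N$, with Gauss weights $\omega_i$, and put $t_0=-1$ and $t_{N+1}=1$. Let $\mathcal P_N$ denote the scalar or vector polynomials of degree at most $N$. The discrete problem is

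$$
\left.\begin{array}{ll}\text{minimize}&C(X_{N+1})\\ \text{subject to}&\dot x(t_i)=GX_i+f(t_i,X_i,U_i),\quad X_i\in\mathcal D(G),\quad U_i\in\mathcal U,\quad 1\le i\le N,\\&x\in\mathcal P_N,\quad X_i=x(t_i)\ \text{ for }0\le i\le N+1,\quad X_0=x_0.\end{array}\right\}\tag{2}
$$

For an array, $\|X\|_\infty$ is the largest norm of an entry. We write $\langle X,Y\rangle_\omega=\sum_{i=1}^N\omega_i\langle X_i,Y_i\rangle$, with associated norm $\|\cdot\|_\omega$, and apply this notation to functions through their nodal values. The norm of $L^2(-1,1)$ is $\|\cdot\|_2$.

With $H(t,x,u,\lambda)=\langle\lambda,f(t,x,u)\rangle$ and $N_{\mathcal U}$ the normal cone, the first-order conditions for (1) are

$$
-\dot\lambda=G^*\lambda+\nabla_xH,\qquad\lambda(1)=\nabla C(x(1)),\qquad-\nabla_uH\in N_{\mathcal U}(u(t))\ \text{ for all }t.\tag{3}
$$

Along a solution $(x^*,u^*,\lambda^*)$, put

$$
A=\nabla_xf,\quad B=\nabla_uf,\quad Q=\nabla_{xx}H,\quad S=\nabla_{xu}H,\quad R=\nabla_{uu}H,\quad V=\nabla^2C(x^*(1)),
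$$

and $\mathcal Q(t;\xi,v)=\langle Q(t)\xi,\xi\rangle+2\langle S(t)v,\xi\rangle+\langle R(t)v,v\rangle$. The assumptions are as follows.

**(A1)** The functions $x^*,u^*,\lambda^*$ are continuous and satisfy (3) and the constraints of (1).

**(A2)** For some $\rho,L>0$, the function $f$ and its first two Fréchet derivatives in $(x,u)$ are continuous on the tube $|x-x^*(t)|<\rho$, $|u-u^*(t)|<\rho$. On this tube the derivatives are bounded by $L$ and are $L$-Lipschitz in $(x,u)$. The same holds for $C$ on $|x-x^*(1)|<\rho$.

**(A3)** For some $\alpha>0$ and all $v\in L^2(-1,1;\mathcal Y)$,

$$
\mathcal B(v):=\langle V\xi(1),\xi(1)\rangle+\int_{-1}^1\mathcal Q(t;\xi,v)\,dt\ge\alpha\|v\|_2^2,
$$

where $\dot\xi=(G+A)\xi+Bv$ and $\xi(-1)=0$.

**(A4)** At least one of the following holds.

- (a) $\langle V\xi,\xi\rangle\ge0$ and $\mathcal Q(t;\xi,v)\ge\alpha|v|^2$ for all $t,\xi,v$.
- (b) The two inequalities in (a) hold after $|K(1)\xi|^2$ and $|K(t)\xi|^2$, respectively, are added on the left, for some norm-continuous family of compact operators $K(t)$ on $\mathcal X$.
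- (c) $B(t)$ is compact for every $t$.

Condition (a) implies (A3) and is weaker than the convexity assumed in Refs. 1–3. Condition (c) holds whenever $\mathcal Y=\mathbb R^m$.

Let $X^*,U^*,\Lambda^*$ be the nodal values of $x^*,u^*,\lambda^*$, with both endpoints included for the state and costate. For continuous $w$, define

$$
E_N(w)=\inf_{q\in\mathcal P_{N-1}}\big(\|w-q\|_2+\|w-q\|_\omega\big).
$$

**Theorem 1.** *Assume* (A1)–(A4). *For all sufficiently large $N$, problem* (2) *has a strict local minimizer $(X^N,U^N)$, with discrete costate $\Lambda^N$, such that*

$$
e_N:=\|X^N-X^*\|_\infty+\|U^N-U^*\|_\infty+\|\Lambda^N-\Lambda^*\|_\infty\longrightarrow0 .
$$

*If $x^*,\lambda^*\in C^1([-1,1];\mathcal X)$, then*

$$
e_N\le c\,\big(E_N(\dot x^*)+E_N(\dot\lambda^*)\big),\tag{4}
$$

*where $c$ depends only on $\alpha,L,\rho$. If in addition* (A4)(a) *holds, the minimizer exists and satisfies* (4) *whenever $N\ge N_0$ and $E_N(\dot x^*)+E_N(\dot\lambda^*)\le\epsilon_0$, where $N_0$ and $\epsilon_0>0$ also depend only on $\alpha,L,\rho$.*

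For given $\alpha,L,\rho$, the operator $G$ thus enters (4) only through the regularity in time of the solution. The theorems of Jackson and Bernstein give $e_N=O(N^{-k})$ if $x^*,\lambda^*\in C^{k+1}$, and geometric convergence if they are analytic on $[-1,1]$. The rate $O(N^{-k})$ also holds for $H^{k+1}$ solutions with $k\ge1$, by the $L^2$ estimate for Gauss interpolation in Ref. 12 applied componentwise.

## III. Overview of the Analysis

Let $D$ be the $N\times N$ matrix that maps $(x(t_i))_{i=1}^N$ to $(\dot x(t_i))_{i=1}^N$ when $x\in\mathcal P_N$ and $x(-1)=0$. The earlier theory combines the bound $\|D^{-1}\|_\infty\le2$ with smallness of the Jacobian. We replace both by the following result.

**Proposition 2.** *For every $L\ge0$ there are constants $N_0$ and $c$, depending only on $L$, with the following property. Let $G$ generate a contraction semigroup on a Hilbert space, let $N\ge N_0$, and let $A_1,\dots,A_N$ be operators of norm at most $L$. Then, for all $x_0$ and $g$, the equations*

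$$
\dot x(t_i)=(G+A_i)x(t_i)+g_i,\quad1\le i\le N,\qquad x(-1)=x_0,
$$

*have a unique solution $x\in\mathcal P_N$, and*

$$
\max_{0\le i\le N+1}|x(t_i)|\le c\,(|x_0|+\|g\|_\omega).
$$

The usual proof of Gronwall's inequality uses causality, which collocation lacks: $x(t_i)$ depends on the forcing at later nodes. Section IV proves the bound for $A_i=0$. Section V shows that the dependence on the future vanishes as $N\to\infty$, uniformly in $G$, and deduces Proposition 2. Sections VI and VII treat the control problem, using the linearization strategy of Refs. 3 and 13. The rest of this section collects the tools.

Exactness of Gauss quadrature gives, for $x,\lambda\in\mathcal P_N$,

$$
\langle\dot x,\lambda\rangle_\omega+\langle x,\dot\lambda\rangle_\omega=\langle x(1),\lambda(1)\rangle-\langle x(-1),\lambda(-1)\rangle.\tag{5}
$$

For complex scalars, this holds with either the Hermitian or the bilinear product. If $\hat x$ denotes the coefficient of $P_N$ in the Legendre expansion of a complex $x\in\mathcal P_N$, then

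$$
\|x\|_2^2=\|x\|_\omega^2+\frac{2|\hat x|^2}{2N+1},\tag{6}
$$

$$
2\operatorname{Re}\langle(1-t)\dot x,x\rangle_\omega=\|x\|_\omega^2+2|\hat x|^2-2|x(-1)|^2,\tag{7}
$$

$$
\sum_i\omega_i(1-t_i^2)|\dot x(t_i)|^2\le3N^2\|x\|_2^2.\tag{8}
$$

Indeed, if $\phi+\gamma P_N^2\in\mathcal P_{2N-1}$, then $\sum\omega_i\phi(t_i)=\int\phi+2\gamma/(2N+1)$. Take $\phi=|x|^2$, $(1-t)(|x|^2)'$, and $(1-t^2)|\dot x|^2$, for which $\gamma/|\hat x|^2=-1$, $2N$, and $N^2$. In the last case, also use $\int(1-t^2)|\dot x|^2\le N(N+1)\|x\|_2^2$, a consequence of Legendre's equation. Weighted identities like (7) are classical in Runge-Kutta theory (Ref. 14, Section IV.14).

Consider the scalar problem

$$
\dot x(t_i)=zx(t_i)+g_i,\quad 1\le i\le N,\qquad\operatorname{Re}z\le0.\tag{9}
$$

When $x(-1)=0$, identity (7) gives $\|x\|_\omega^2+2|\hat x|^2\le4\|g\|_\omega\|x\|_\omega$. Hence

$$
\|x\|_\omega\le4\|g\|_\omega,\qquad|\hat x|\le\sqrt2\,\|g\|_\omega.\tag{10}
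$$

In particular, $\Gamma(z)=(D-z)^{-1}$ has no poles in $\operatorname{Re}z\le0$. By partial fractions, $\Gamma(G)$ is the inverse of $D\otimes I-I\otimes G:\mathcal D(G)^N\to\mathcal X^N$.

As in Ref. 7, scalar bounds are transferred to operators by the matrix form of von Neumann's inequality. If $F$ is a matrix of rational functions without poles in $\operatorname{Re}z\le0$ or at infinity, then

$$
\|F(G)\|\le\sup_{\kappa\in\mathbb R}\|F(\mathrm i\kappa)\|\tag{11}
$$

for the operator norms induced by any weighted Euclidean norms. After complexification, this follows from the unitary dilation theorem$^{15}$ applied to the contraction $(I+G)(I-G)^{-1}$.

Let $\Phi(x_0,g)=(x(t_i))_{i=0}^{N+1}$, where $x\in\mathcal P_N$ solves $\dot x(t_i)=Gx(t_i)+g_i$ and $x(-1)=x_0$. Let $\Phi^\dagger(\lambda_1,g)$ be the corresponding array for $-\dot\lambda(t_i)=G^*\lambda(t_i)+g_i$ and $\lambda(1)=\lambda_1$. The nodes are symmetric and $G^*$ also generates a contraction semigroup, so every estimate for $\Phi$ has a counterpart for $\Phi^\dagger$. The first-order conditions for (2), which define the discrete costate, are

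$$
X=\Phi(x_0,f),\qquad\Lambda=\Phi^\dagger(\nabla C(X_{N+1}),\nabla_xH),\qquad-(\nabla_uH)_i\in N_{\mathcal U}(U_i),\tag{12}
$$

with $f$ and $H$ evaluated at $(t_i,X_i,U_i,\Lambda_i)$.

## IV. A Sup-Norm Bound

In Lemmas 3–5, $c$ denotes an absolute constant. Put $\nu=N+\frac12$, and let $h$ be the solution of (9) with $g=0$ and $h(-1)=1$.

**Lemma 3.** *For all $N\ge1$, $\operatorname{Re}z\le0$, and $t\in[-1,1]$, we have $|h(t)|\le c$.*

*Proof.* For fixed $t$, $h(t)$ is a rational function of $z$ that is bounded in the left half-plane. By the maximum principle, conjugation, and continuity, we may take $z=\mathrm i\kappa$ with $\kappa>0$.

The polynomial $\dot h-zh$ vanishes at the Gauss points, so it equals $-z\hat hP_N$. Hence $h=\hat h\sum_kz^{-k}P_N^{(k)}$. Evaluating at $-1$ gives $|\hat h|^{-2}=m$, where

$$
m=\left|\sum_{k=0}^N\frac{(N+k)!}{2^kk!(N-k)!}\Big(\frac{\mathrm i}\kappa\Big)^k\right|^2=\sum_{k=0}^N\frac1{4^k}\binom{2k}k\prod_{j=0}^{k-1}\frac{\nu^2-(j+\frac12)^2}{\kappa^2}.\tag{13}
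$$

The second equality is the classical formula for the modulus of a spherical Hankel function (Ref. 16, Eqs. 10.49.6 and 10.49.17). Variation of constants and one integration by parts give

$$
|h(t)|\le1+m^{-1/2}(2+|I|),\qquad I=\int_{-1}^te^{-\mathrm i\kappa s}P_N'(s)\,ds.
$$

Since $m\ge1$, this settles $N=1$. For $N\ge2$, define

$$
\tau=\max(0,1-\nu^2/\kappa^2)^{1/2},\qquad\tau_*=\max(\tau,\nu^{-1/3})\le1.
$$

It suffices to prove that $m\ge1/(9\tau_*)$ and $|I|\le c\tau_*^{-1/2}$.

*Lower bound for $m$.* Let $k_*=\lfloor1/(2\tau_*^2)\rfloor$, so that $k_*\le\nu^{2/3}/2\le N$. Since $\nu^2/\kappa^2\ge1-\tau_*^2$, the product in (13) is at least

$$
1-k\tau_*^2-\frac{k^3}{3\nu^2}\ge\frac13\qquad\text{for }k\le k_*.
$$

Also, $4^{-k}\binom{2k}k\ge1/(2\sqrt{k+1})$. Thus $m\ge\sqrt{k_*+1}/6\ge1/(9\tau_*)$.

*Upper bound for $I$.* Substitute $s=\cos\theta$. The parts with $\theta$ within $1/N$ of $0$ or $\pi$ contribute $O(1)$, because $|P_N'|\le N^2$. On the rest, Theorem 8.21.13 of Ref. 17, applied to $P_N'=\frac{N+1}2P_{N-1}^{(1,1)}$, gives uniformly

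$$
P_N'(\cos\theta)=c_N(\sin\theta)^{-3/2}\Big[\cos\big(\nu\theta-\tfrac{3\pi}4\big)+O\big((N\sin\theta)^{-1}\big)\Big],\qquad|c_N|\le c\sqrt N.
$$

The remainder contributes $O(1)$ to $I$. After splitting at $\pi/2$, reflecting, and conjugating, it remains to bound

$$
\int_Je^{\mathrm i\phi(\theta)}a(\theta)\,d\theta,\qquad\phi=\pm\nu\theta-\kappa\cos\theta,\qquad a=\sqrt{N/\sin\theta},
$$

over intervals $J\subset[1/N,\pi/2]$. There $a$ and $\phi'=\kappa\sin\theta\pm\nu$ are monotone. By van der Corput's lemma (Ref. 18, Section VIII.1.2), an interval on which $|\phi^{(k)}|\ge\mu$, with $k\in\{1,2,3\}$, contributes at most $c\mu^{-1/k}$ times the maximum of $a$ on that interval.

Since $a\le cN$, the at most two intervals where $|\phi'|\ge\nu/2$ contribute $O(1)$. On the remaining interval the sign is minus and $\nu/2\le\kappa\sin\theta\le3\nu/2$. There $a\le\sqrt{2\kappa}$ and $|\phi'''|\ge\nu/2$.

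If $\tau\le\nu^{-1/3}$, then $\kappa\le2\nu$, and the case $k=3$ gives the bound $c\nu^{1/6}=c\tau_*^{-1/2}$.

If $\tau>\nu^{-1/3}$, then $\kappa\tau^3\ge1$. Where $\cos\theta\ge\tau/2$, we have $\phi''\ge\kappa\tau/2$. Where $\cos\theta\le\tau/2$, we have

$$
\phi'\ge\kappa\big(\sqrt{1-\tau^2/4}-\sqrt{1-\tau^2}\big)\ge3\kappa\tau^2/8.
$$

The two parts together contribute at most $c\sqrt\kappa\,[(\kappa\tau)^{-1/2}+(\kappa\tau^2)^{-1}]\le c\tau^{-1/2}$. ∎

The next lemma also allows perturbations $e_i$ of the nodal values, measured by

$$
\|e\|_*^2=N^2\sum_i\frac{\omega_i|e_i|^2}{1-t_i^2}.
$$

**Lemma 4.** *Let $N\ge1$ and $x\in\mathcal P_N$. Suppose that $X_i=x(t_i)+e_i\in\mathcal D(G)$ and $\dot x(t_i)=GX_i+g_i$ for $1\le i\le N$. Put $X_0=x(-1)$ and $X_{N+1}=x(1)$. Then, with an absolute constant $c_0$,*

$$
\|X\|_\infty\le c_0\big(|X_0|+\|g\|_\omega+\|e\|_*\big).
$$

*Proof.* The interior values are $\Gamma(G)(g+De+D\mathbf 1X_0)$, where $\mathbf 1$ is the vector of ones. The value $x(1)$ is a fixed linear combination of $X_0$ and the $X_i-e_i$. Applying (11) to each $X_k$ separately, we may assume that $G$ is a scalar $z=\mathrm i\kappa$.

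Let $y_j$ solve (9) with $y_j(-1)=0$ and $g_i=\delta_{ij}/\omega_j$. Put $\lambda_k(t)=y_{N+1-k}(-t)$ for $1\le k\le N$, and $\lambda_{N+1}(t)=h(-t)$. The bilinear version of (5) gives, for any $\operatorname{Re}z\le0$,

$$
X_k=X_0\lambda_k(-1)+\sum_i\omega_i\big(g_i\lambda_k(t_i)-e_i\dot\lambda_k(t_i)\big).\tag{14}
$$

By (6), (8), and the Schwarz inequality, it is enough to bound $|\lambda_k(-1)|$ and $\|\lambda_k\|_2$. For $k=N+1$, Lemma 3 does this.

Formula (14) with $k=N+1$ also shows that $y_j(1)=h(-t_j)$, which is bounded. For imaginary $z$, (5) gives $|y_j(1)|^2=2\operatorname{Re}y_j(t_j)$. Then (6) and (7) give

$$
\|y_j\|_2^2\le2(1-t_j)\operatorname{Re}y_j(t_j)=(1-t_j)|y_j(1)|^2\le c.
$$

This supplies the bounds for $k\le N$. ∎

## V. Asymptotic Causality

For a set $J$, let $\chi_J$ be the operator that retains the entries with $t_i\in J$ and sets the others to zero.

**Lemma 5.** *For $t_*\in\mathbb R$ and $0<\delta\le1$,*

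$$
\|\chi_{t\le t_*}\,\Gamma(G)\,\chi_{t\ge t_*+\delta}\,g\|_\omega\le c\,\delta^{-2}N^{-1/6}\|g\|_\omega.
$$

*Proof.* We may assume that $N\ge2$ and, by (11), that $G$ is a scalar $z$.

*Step 1: a formula for the entries above the diagonal.* If $x\in\mathcal P_N$ and $x(-1)=0$, Lagrange interpolation and the identity $\omega_j=2/[(1-t_j^2)P_N'(t_j)^2]$ give

$$
\hat x=\sum_j\ell_jx(t_j),\qquad\ell_j=\frac1{(1+t_j)P_N'(t_j)}=\tfrac12\omega_j(1-t_j)P_N'(t_j).\tag{15}
$$

The polynomial $tx-\hat x(1+t)P_N$ lies in $\mathcal P_N$, vanishes at $-1$, and has nodal values $t_ix(t_i)$. Differentiating it gives

$$
DT-TD=I-p\ell^{\mathsf T},\qquad T=\operatorname{diag}(t_i),\qquad p_i=(1+t_i)P_N'(t_i).
$$

This is a displacement equation of the kind familiar for Cauchy matrices. Put $a(z)=\Gamma(z)p$ and $b_j(z)=\hat y_j$, so that $(\ell^{\mathsf T}\Gamma)_j=\omega_jb_j$. Multiply by $\Gamma$ on both sides and use $\Gamma'=\Gamma^2$ to obtain

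$$
(t_i-t_j)\Gamma_{ij}=\Gamma_{ij}'-\omega_ja_ib_j.
$$

Since $\Gamma$ vanishes at infinity, integration along a horizontal ray yields

$$
\Gamma_{ij}(z)=\omega_j\int_0^\infty e^{-(t_j-t_i)r}a_i(z-r)\,b_j(z-r)\,dr,\qquad t_i<t_j.\tag{16}
$$

Formula (14) with $g=p$, together with (15) and the parity of $P_N'$, gives $a_i=2(-1)^{N-1}b_{N+1-i}$. For a solution of (9) with $x(-1)=0$, we have $\hat x=\sum\omega_jb_jg_j$. Hence $\|b\|_\omega\le\sqrt2$ by (10).

*Step 2: $b$ is small on the right half of the interval.* We claim that

$$
\|\chi_{t\ge\delta}\,b(z)\|_\omega\le c\,\delta^{-1}N^{-1/6},\qquad\operatorname{Re}z<0.\tag{17}
$$

Let $x$ solve (9) with $x(-1)=0$, and identify $g$ with its interpolant in $\mathcal P_{N-1}$. Then

$$
\dot x-zx=g-z\hat xP_N.\tag{18}
$$

Suppose first that $|z|\le N^{2/3}$. Write $[w]_n$ for the $n$th Legendre coefficient of $w$. Then

$$
\hat x=\frac{[\dot x]_{N-1}}{2N-1},\qquad[\dot x]_{N-1}=z[x]_{N-1}+[g]_{N-1},\qquad[x]_{N-1}=\frac{[\dot x]_{N-2}}{2N-3}.
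$$

We have $|[w]_n|\le\sqrt N\|w\|_2$ for $n<N$, and $\|\dot x\|_2\le(4|z|+1)\|g\|_\omega$ by (10). Therefore

$$
|\hat x|\le cN^{-1/2}(1+|z|^2/N)\|g\|_\omega\le cN^{-1/6}\|g\|_\omega,
$$

which proves (17) in this case.

Now suppose that $|z|\ge N^{2/3}$. Put $w=-z$ and $k_n(w)=\int_1^\infty e^{-ws}P_n(s)\,ds$. The Legendre recurrences give, for $n\ge1$,

$$
k_{n+1}=k_{n-1}+\frac{2n+1}wk_n,\qquad-(2n+1)k_n'=nk_{n-1}+(n+1)k_{n+1}.
$$

Also $k_0=e^{-w}/w$ and $k_1/k_0=1+1/w$. By induction, the first relation shows that $k_n\ne0$ and $\operatorname{Re}(k_{n+1}/k_n)>0$ when $\operatorname{Re}w>0$. The second then gives $\operatorname{Re}(k_N'/k_N)<0$. Hence $|k_N(w+r)|\le|k_N(w)|$ for $r\ge0$.

In (18), take $g(s)=P_N(s)/[(s-t_j)P_N'(t_j)]$, so that $\hat x=\omega_jb_j$. Multiply by $e^{-zs}$ and integrate over $(-\infty,-1)$. The left side integrates to zero, and we obtain

$$
w\,k_N(w)P_N'(t_j)\,\omega_jb_j=\int_1^\infty\frac{e^{-ws}P_N(s)}{s+t_j}\,ds=\int_0^\infty e^{-rt_j}k_N(w+r)\,dr.
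$$

For $t_j\ge\delta$, it follows that $\omega_j|b_j|\le1/(\delta|z||P_N'(t_j)|)$. Thus

$$
\sum_{t_j\ge\delta}\omega_j|b_j|^2\le\frac1{\delta^2|z|^2}\sum_j\frac{1-t_j^2}2\le\delta^{-2}N^{-1/3},
$$

and (17) is proved.

*Step 3: conclusion.* For fixed $r$, the block of the integrand in (16) with $t_i\le t_*$ and $t_j\ge t_*+\delta$, including the factor $\omega_j$, has rank one. Its operator norm for $\|\cdot\|_\omega$ is at most

$$
e^{-\delta r}\,\|\chi_{t\le t_*}a(z-r)\|_\omega\,\|\chi_{t\ge t_*+\delta}b(z-r)\|_\omega.
$$

Both norms are bounded. Either $t_*+\delta\ge\delta/2$ or $t_*\le-\delta/2$. Since $a$ is a multiple of the reflection of $b$, (17) bounds one of the two norms by $c\delta^{-1}N^{-1/6}$. Integration in $r$ completes the proof. ∎

*Proof of Proposition 2.* The interior values satisfy $X=Y+\Gamma(G)AX$, where $Y$ is the interior part of $\Phi(x_0,g)$ and $A=\operatorname{diag}(A_i)$. Divide $[-1,1]$ into $n\ge2$ consecutive intervals of length $\delta=2/n$, with cutoffs $\chi_1,\dots,\chi_n$, and define

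$$
\|X\|_\diamond^2=\sum_{k=1}^n2^{-k}\|\chi_kX\|_\omega^2.
$$

Gauss quadrature converges for continuous functions. Hence, for $N$ large in terms of $n$, the weights in each interval sum to at most $2\delta$. Apply Lemma 4 to the forcing in the intervals numbered up to $k+1$, and Lemma 5 to the rest. With $\epsilon=c\delta^{-2}N^{-1/6}$, this gives

$$
\|\chi_k\Gamma(G)AX\|_\omega^2\le4\delta c_0^2L^2\sum_{l\le k+1}\|\chi_lX\|_\omega^2+2\epsilon^2L^2\|X\|_\omega^2.
$$

Multiplying by $2^{-k}$ and summing, we find

$$
\|\Gamma(G)AX\|_\diamond^2\le\big(16\delta c_0^2L^2+2^{n+1}\epsilon^2L^2\big)\|X\|_\diamond^2.
$$

Choose first $n$ and then $N_0$, in terms of $L$ alone, so that the factor is at most $1/4$. Then $X$ exists, is unique, and satisfies $\|X\|_\omega\le2^{1+n/2}\|Y\|_\omega$. Lemma 4, applied to $Y$ and then with the forcing $AX+g$, gives the sup-norm bound. ∎

## VI. Consistency and Coercivity

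Let $\Pi$ be the $L^2$ projection onto $\mathcal P_{N-1}$.

**Lemma 6.** *Let $g$ be continuous, let $x$ be a mild solution of $\dot x=Gx+g$, and let $X=(x(t_i))_{i=0}^{N+1}$. Then $\|\Phi(x(-1),g)-X\|_\infty\to0$. If $x\in C^1$, this error is at most $cE_N(\dot x)$, with an absolute constant $c$.*

*Proof.* Suppose that $x\in C^1$. Then $x(t_i)\in\mathcal D(G)$ and the equation holds at the Gauss points (Ref. 19, Section 4.2). Put

$$
r=\dot x-\Pi\dot x,\qquad e(t)=\int_{-1}^tr(s)\,ds.
$$

Then $x-e\in\mathcal P_N$ and $e(\pm1)=0$. Hence $X-\Phi(x(-1),g)$ satisfies the hypotheses of Lemma 4 with initial value $0$, forcing $-r$, and perturbation $e$.

We estimate $\|e\|_*$ by the technique of Refs. 3 and 12. The functions $\int_{-1}^tP_n$, $n\ge1$, are orthogonal for the weight $(1-t^2)^{-1}$, with squared norms $\|P_n\|_2^2/[n(n+1)]$. Therefore $N^2\int|e|^2/(1-t^2)\le\|r\|_2^2$.

Write $t_{N+1-i}=\cos\theta_i$. By Ref. 17, Eqs. (6.21.5) and (15.3.14), $\theta_i$ lies in $J_i=[(i-\frac12)\pi/\nu,\,i\pi/\nu]$ and $\omega_i\le cN^{-1}\sin\theta_i$. The $J_i$ are disjoint, and $\sin\theta$ is comparable to $\sin\theta_i$ on $J_i$. Regarding $e$ as a function of $\theta$, we have

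$$
|e(\cos\theta_i)|^2\le c\int_{J_i}\big(N|e|^2+N^{-1}|\partial_\theta e|^2\big)\,d\theta.
$$

Summation gives

$$
\|e\|_*^2\le c\int_{-1}^1\Big(\frac{N^2|e|^2}{1-t^2}+|\dot e|^2\Big)dt\le c\|r\|_2^2.
$$

For any $q\in\mathcal P_{N-1}$, we have $\|r\|_2\le\|\dot x-q\|_2$ and $\|r\|_\omega\le\|\dot x-q\|_\omega+\|\dot x-q\|_2$. This proves the estimate.

In general, approximate $x(-1)$ by elements of $\mathcal D(G)$, and approximate $g$ uniformly by $C^1$ functions. The corresponding solutions are $C^1$ (Ref. 19, Section 4.2) and converge uniformly to $x$. The estimate just proved and Lemma 4 give convergence. ∎

By Proposition 2, the convergence statement of Lemma 6 extends to $\dot x=(G+A(t))x+g$ and to its adjoint. Indeed, the exact nodal values satisfy $X=\Phi(x(-1),AX+g)+o(1)$ in the sup-norm.

For $v\in\mathcal Y^N$ and $N\ge N_0$, Proposition 2 defines $\xi^v$ and $\mu^v$ by

$$
\xi^v=\Phi(0,A\xi^v+Bv),\qquad\mu^v=\Phi^\dagger(V\xi^v_{N+1},\,A^*\mu^v+Q\xi^v+Sv).
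$$

Both have sup-norm at most $c\|v\|_\omega$. Put $\mathcal H_Nv=S^*\xi^v+Rv+B^*\mu^v$. By (5), $\mathcal H_N$ is self-adjoint for $\langle\cdot,\cdot\rangle_\omega$, and

$$
\mathcal B_N(v):=\langle\mathcal H_Nv,v\rangle_\omega=\langle V\xi^v_{N+1},\xi^v_{N+1}\rangle+\sum_i\omega_i\mathcal Q(t_i;\xi_i^v,v_i).
$$

The same construction with the continuous equations gives the operator $\mathcal H$ that represents $\mathcal B$. Testing (A3) with controls that are constant on a short interval and zero elsewhere shows that $R(t)\ge\alpha I$ for all $t$.

**Lemma 7.** *Under* (A1)–(A4), *$\mathcal B_N(v)\ge\frac\alpha2\|v\|_\omega^2$ for all $v$ and all sufficiently large $N$. Under* (A4)(a), *this holds for every $N\ge N_0$.*

*Proof.* Case (a) is immediate. For the other cases, identify each array in $\mathcal Y^N$ with its interpolant in $\mathcal P_{N-1}$, so that $\|v\|_\omega=\|v\|_2$. By polynomial approximation, the interpolants of a continuous function converge to it in $L^2$. The remark after Lemma 6 therefore shows that $\mathcal H_Nq\to\mathcal Hq$ in $L^2$ for each polynomial $q$. The $\mathcal H_N$ are uniformly bounded, so $\mathcal H_N\Pi v\to\mathcal Hv$ for each $v\in L^2$.

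If the lemma fails, there is a subsequence with $\|v^N\|_2=1$, $\mathcal B_N(v^N)<\alpha/2$, and $v^N\rightharpoonup v$. Put $w^N=v^N-\Pi v$ and $\xi^N=\xi^{w^N}$. Then $w^N\rightharpoonup0$, and

$$
\mathcal B_N(v^N)=\mathcal B(v)+\mathcal B_N(w^N)+o(1),\qquad\|w^N\|_2^2=1-\|v\|_2^2+o(1).
$$

Assumption (A3) yields a contradiction once we show that

$$
\mathcal B_N(w^N)\ge\alpha\|w^N\|_2^2-o(1).\tag{19}
$$

*Case (b).* Fix $\varphi\in\mathcal D(G^*)$, and let $p_N\in\mathcal P_N$ have the values $\langle\xi_i^N,\varphi\rangle$. Then $p_N(-1)=0$ and

$$
\dot p_N(t_i)=\langle\xi_i^N,G^*\varphi\rangle+\langle(A\xi^N+Bw^N)_i,\varphi\rangle.
$$

Thus $\dot p_N$ is bounded in $L^2$, and $(p_N)$ is precompact in $C[-1,1]$.

For a continuous scalar function $\zeta$, let $\mu^N=\Phi^\dagger(0,A^*\mu^N+\zeta\varphi)$. By (5), $\langle p_N,\zeta\rangle_\omega=\langle w^N,B^*\mu^N\rangle_\omega$. This tends to zero because $B^*\mu^N$ converges in $L^2$. Hence $p_N\to0$ uniformly.

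The arrays $\xi^N$ are bounded and $\mathcal D(G^*)$ is dense. It follows that $\max_i|\langle\xi_i^N,\varphi\rangle|\to0$ uniformly for $\varphi$ in any precompact set. Taking the set $\{K(t)^*\psi:|\psi|\le1,\ |t|\le1\}$ gives $\max_i|K(t_i)\xi_i^N|\to0$, which proves (19).

*Case (c).* The set $\{B(t)v:|v|\le1,\ |t|\le1\}$ is precompact. Given $\epsilon>0$, there is therefore a finite-rank orthogonal projection $P$ with range in $\mathcal D(G)$ such that $\|B(t)-PB(t)\|\le\epsilon$ for all $t$.

Define $y^N\in\mathcal P_N$ by $y^N(-1)=0$ and $\dot y^N(t_i)=PB(t_i)w_i^N$. Then $\dot y^N$ is bounded in $L^2$, and testing with polynomials shows that $\dot y^N\rightharpoonup0$. Its values lie in a fixed finite-dimensional subspace of $\mathcal D(G)$, so $y^N$ and $Gy^N$ tend to zero uniformly.

The difference $\xi^N-y^N$ solves the equations of Proposition 2 with forcing $(G+A)y^N+(B-PB)w^N$. Hence $\limsup\|\xi^N\|_\infty\le c\epsilon$. Thus $\|\xi^N\|_\infty\to0$, and (19) follows from $R\ge\alpha I$. ∎

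## VII. Proof of Theorem 1

Take $N$ large enough for Proposition 2 and Lemma 7. By (3), $|\lambda^*|\le Le^{2L}$, so all constants below depend only on $\alpha,L,\rho$. A star on $f$, $C$, or $H$ indicates evaluation along the extremal. Triples are measured by the sum of their sup-norms.

*The linearized problem.* Given $y=(y_1,y_2,y_3)$, consider the following system for $\theta=(\xi,v,\mu)$:

$$
\left.\begin{aligned}&\xi=\Phi(0,A\xi+Bv)+y_1,\\&\mu=\Phi^\dagger(V\xi_{N+1},A^*\mu+Q\xi+Sv)+y_2,\\&-(\nabla_uH^*+S^*\xi+Rv+B^*\mu+y_3)_i\in N_{\mathcal U}(U_i^*+v_i),\quad1\le i\le N.\end{aligned}\right\}\tag{20}
$$

Proposition 2, applied to $\xi-y_1$ and $\mu-y_2$, solves the first two equations as $\xi=\xi^v+\tilde\xi$ and $\mu=\mu^v+\tilde\mu$. Here $\tilde\xi$ and $\tilde\mu$ are linear in $y$, with sup-norms at most $c\|y\|_\infty$.

The third relation becomes a variational inequality for $v$ on a closed convex set, with operator $\mathcal H_N$. By Lemma 7 it has a unique solution, and the solutions for two data satisfy $\|v-v'\|_\omega\le c\|y-y'\|_\infty$. The same bound follows for $\|\xi-\xi'\|_\infty$ and $\|\mu-\mu'\|_\infty$. Since $R(t_i)\ge\alpha I$, the third relation at each node then gives it for $\|v-v'\|_\infty$.

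Thus (20) has a solution map $\theta=\Theta(y)$ that is Lipschitz in the sup-norm, with a constant $\gamma$. By (3), $\Theta(0)=0$.

*The nonlinear problem.* The triple $(X,U,\Lambda)=(X^*,U^*,\Lambda^*)+\theta$ satisfies (12) exactly when $\theta=\Theta(y(\theta))$, where

$$
\begin{aligned}
y_1(\theta)&=\Phi(x_0,\ f-A\xi-Bv)-X^*,\\
y_2(\theta)&=\Phi^\dagger\big(\nabla C(X_{N+1})-V\xi_{N+1},\ \nabla_xH-A^*\mu-Q\xi-Sv\big)-\Lambda^*,\\
y_3(\theta)&=\nabla_uH-\nabla_uH^*-S^*\xi-Rv-B^*\mu.
\end{aligned}
$$

By (A2) and Lemma 4, $y(\cdot)$ has Lipschitz constant at most $cr$ on the ball $\|\theta\|_\infty\le r<\min(\rho,1)$. Fix $r$ with $\gamma cr\le\frac12$, and put

$$
d_N=\|y(0)\|_\infty=\|\Phi(x_0,f^*)-X^*\|_\infty+\|\Phi^\dagger(\nabla C^*,\nabla_xH^*)-\Lambda^*\|_\infty.
$$

Whenever $2\gamma d_N\le r$, the map $\Theta\circ y$ is a contraction of the ball into itself. Its fixed point gives a solution $(X^N,U^N,\Lambda^N)$ of (12) with $e_N\le2\gamma d_N$. By Lemma 6, $d_N\to0$, and $d_N\le c(E_N(\dot x^*)+E_N(\dot\lambda^*))$ in the $C^1$ case.

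*Local optimality.* By Proposition 2 and the implicit function theorem, the equation $X=\Phi(x_0,f)$ determines $X$ as a $C^2$ function of $U$ near $(X^N,U^N)$. By (5), the gradient of $C(X_{N+1}(U))$ at $U^N$, for the inner product $\langle\cdot,\cdot\rangle_\omega$, is $\nabla_uH$. Its second derivative is the form $\mathcal B_N$ with coefficients evaluated at $(X^N,U^N,\Lambda^N)$.

These coefficients differ from the original ones by at most $cr$. By Proposition 2, the form changes by at most $cr\|v\|_\omega^2$. If $r$ was fixed small enough, it is therefore at least $\frac\alpha4\|v\|_\omega^2$. The last condition in (12), convexity of $\mathcal U$, and Taylor's theorem show that $(X^N,U^N)$ is a strict local minimizer.

Under (A4)(a), the only requirements on $N$ were $N\ge N_0$ and $2\gamma d_N\le r$. This proves the final assertion. ∎

## VIII. Examples

### A. Wave and Schrödinger Equations

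On a bounded domain in $\mathbb R^3$, consider $y_{tt}=\Delta y-y^3+u$ with Dirichlet conditions, pointwise bounds on $u$, and cost

$$
\frac12\int_{-1}^1\big(\|y-y_d\|_{L^2}^2+\|u\|_{L^2}^2\big)\,dt,\qquad y_d\in L^2.
$$

The wave generator is skew-adjoint on $H_0^1\times L^2$, and (A2) follows from $H_0^1\subset L^6$. Let $\lambda_2^*$ be the costate of the velocity. An extremal control is the projection of $-\lambda_2^*$ onto $\mathcal U$, so it is continuous in time.

Here $R=I$, $S=0$, and $V=0$, while $Q(t)$ represents the form $\int(1-6\lambda_2^*y^*)\xi^2$ on $H_0^1$. The coefficient is continuous in time with values in $L^{3/2}$, so $Q(t)$ is compact and norm-continuous. Thus (A4)(b) holds with $K=|Q|^{1/2}$ and any $\alpha\le1$. Theorem 1 applies to every extremal that satisfies (A3), for arbitrary finite-energy initial data.

The theorem also applies to every extremal satisfying (A3) for

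$$
\mathrm i\psi_t=-\Delta\psi+\sum_{k=1}^mu_k(t)W_k\psi\quad\text{in }L^2(\mathbb R^d),
$$

with bounded real potentials $W_k$, a bounded quadratic terminal cost, and running cost $\frac12|u|^2$. In this case (A4)(c) holds.

### B. A Time-Dependent Stiff Part

Proposition 2 is false if $G$ may depend on time. Take the scalar coefficients $G(t)=-\kappa t^2$ and $A_i=2$, and let $N\ge N_0(2)$ be odd. Consider

$$
d(\kappa)=\det\big(D-2I+\kappa\operatorname{diag}(t_i^2)\big).
$$

The real matrix $D$ has its eigenvalues in the right half-plane, so $\det D>0$. By Proposition 2, $D-sI$ is invertible for $0\le s\le2$. Hence $d(0)>0$.

At the middle node $t_j=0$, the Lagrange polynomial is $(1+t)P_N(t)/(tP_N'(0))$, so $D_{jj}=1$. The leading term of $d(\kappa)$ is therefore $-\kappa^{N-1}\prod_{i\ne j}t_i^2$. Thus for every large odd $N$ there is a $\kappa>0$ for which the collocation equations are singular, although $G(t)\le0$ everywhere. This is the obstruction behind the classical step restriction under a one-sided Lipschitz condition (Ref. 14, Section IV.14).

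### C. Failure Without (A4)

Let $\mathcal X=\mathcal Y=\mathcal U$ be the complex $L^2$ space of the circle, regarded as a real Hilbert space, and let $G=\partial_y$. Choose continuous scalar functions $b$ and $q$ as follows:

- $b=1$ on $[-1,-\frac12]$ and $b=0$ on $[0,1]$;
- $0\le q\le4$, $q$ is supported in $[0,\frac12]$, and $\int q=1$.

With $\beta=10^6$, consider

$$
\text{minimize}\ \int_{-1}^1\big(|u|^2+\beta q|x|^2\big)dt-\beta|x(1)|^2\quad\text{subject to}\quad\dot x=Gx+bu,\quad x(-1)=0.
$$

Since $|x(t)|$ is constant on $[0,1]$, the cost equals $\|u\|_2^2$. After the running cost is written as a state, the zero solution satisfies (A1)–(A3).

**Proposition 8.** *For every $N\ge80000$, the Gauss discretization of this problem is unbounded below and has no local minimizer.*

*Proof.* The discrete cost is a quadratic form in $U$, so it suffices to find one negative value. Put $\sigma=1/200$ and restrict to the Fourier mode of frequency $\kappa=N/\sigma$. The dynamics reduce to (9) with $z=\mathrm i\kappa$.

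By (7) and (13), $\|h\|_\omega^2=2(1-1/m)$ and $m\ge1+\sigma^2/2$. Hence $\|h\|_\omega^2\ge\sigma^2/2\ge1/N$, and (6) gives $\|h\|_2^2\le2\|h\|_\omega^2$. Since $|\dot h(t_i)|=\kappa|h(t_i)|$, (8) yields

$$
\sum_i\omega_i(1-t_i^2)|h(t_i)|^2\le6\sigma^2\|h\|_\omega^2.\tag{21}
$$

By (5), $|h(1)|=1$. The polynomial $\overline{h(-t)}$ solves the same homogeneous equations as $h$, so $|h|$ is even.

Set $U_i=\overline{h(-t_i)}$ for $t_i<-\frac12$ and $U_i=0$ otherwise, and put $s=\|U\|_\omega^2$. By (21) and symmetry, $s\ge\|h\|_\omega^2/4\ge\sigma^2/8$. Inequality (21) also gives

$$
\|(1+t)U\|_\omega^2\le24\sigma^2s\le(14s)^2.
$$

By (14), the discrete state has $x(1)=s$. By (5)–(7),

$$
\|x\|_2^2\le2|x(1)|^2-2\operatorname{Re}\langle(1+t)U,x\rangle_\omega\le2s^2+28s\|x\|_2,
$$

so $\|x\|_2\le29s$. On the support of $q$ we have $|\dot x(t_i)|=\kappa|x(t_i)|$, and (8) gives

$$
\sum_i\omega_iq(t_i)|x(t_i)|^2\le16\sigma^2\|x\|_2^2\le s^2/2.
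$$

The discrete cost is at most $s-\beta s^2/2$, which is negative because $\beta s>2$. ∎

In this example, a mode of frequency well above $N$ is excited near $t=-1$ and arrives at $t=1$, while remaining small at the nodes where the running cost is charged.

## IX. Conclusions

For semilinear problems with a constant dissipative linear part and a free terminal state, the Gauss pseudospectral method needs neither a small Jacobian nor a subdivision of the time interval. Under (A1)–(A4), the discrete states, controls, and costates converge in the sup-norm. For $C^1$ states and costates, the error is controlled by polynomial approximation with a constant independent of the stiff operator. The examples show that the stability estimate can fail for a time-dependent stiff operator and that (A4) cannot be omitted.

The constants supplied by the proof grow rapidly with $L$. Terminal constraints, free final time, unbounded control operators, and nonlinearities that lose derivatives are not covered.
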